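# A SHORT PROOF OF SHARP RMS NORMALIZATION DISTORTION: ONE GAUSSIAN IDENTITY AND ONE EXTREMAL CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) determined how much RMS normalization can enlarge the single-sign vector Rademacher complexity of $m$ hidden states with radii in $[1,1+2\rho]$. The worst-case factor has order $1+\rho\sqrt m$ when the width $d$ is free, and order $1+\sqrt{\min\{m,d\}}$ at fixed $\rho>0$. We give a short, self-contained proof of both laws. The sample-size bound compares the normalizer with a scalar multiple of the identity. The width bound writes the normalizer as a Gaussian average of scalar error functions and applies scalar contraction once. A single class matches both bounds. The argument yields the joint order $\Theta_{\nu,\rho_0}(1+\min\{\rho\sqrt m,\sqrt d\})$ for every regularizer $\nu>0$ and all $0\le\rho\le\rho_0$, including the regime that the original paper leaves open.

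## 1 INTRODUCTION

RMS normalization divides all coordinates of a state by a common radius, and that radius depends on the hypothesis. Scalar contraction therefore does not apply to it directly. Anonymous (2027), cited below as [A], handles this by studying the radius, its reciprocal, and their interaction with the state in turn. Its main theorem, Theorem 3.2, gives the sharp distortion at unrestricted width. Its Theorem 3.8 and Corollary 3.9 add the dependence on width.

We obtain all three statements from one two-sided estimate, and the proof never needs the complexity of a radius class. The simplifications are as follows.

1. In §3.1, a pointwise estimate and the triangle inequality replace the reference-profile theorem of [A]. This step uses no contraction inequality and improves the constant.
2. In §3.2, Gaussian integration by parts expresses the whole normalizer through one scalar Lipschitz function. The resulting width bound needs no radius floor.
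3. In §3.3, one class gives the lower bound for all $m,d,\rho$. Its states move obliquely to the unit sphere, whereas those of [A] move tangentially. This removes the analysis by regimes and answers open problem (ii) of [A, §6].

| Estimate | Argument in [A] | Argument here |
|---|---|---|
| Upper bound in $m$ | Clipped radius profile, derivative bound, contraction, moment comparison | Triangle inequality, moment comparison |
| Upper bound in $d$ | Spherical average, radius and inverse-radius classes, product lemma, four contractions | Gaussian identity, one contraction, moment comparison |
| Lower bound | Orthogonal and grouped classes, integral estimates, a remaining gap of up to $\rho^{-1/2}$ | One class, matching in every regime |

Table 1: Ingredients of the two proofs.

### 1.1 Related literature

The closest work is [A], which contains the only earlier proof we know. From it we keep the idea of centering the normalizing multiplier and the moment bound on the raw complexity. Our extremal class modifies its grouped construction: the shared coordinate, the balanced groups, and the sign-dependent choice of hypothesis all appear there. Maurer (2016, §6) had earlier used a sign-dependent choice to rule out a general dimension-free single-sign contraction.

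The Gaussian identity is an instance of the formula of Bussgang (1952) and Stein (1981). Plan & Vershynin (2013, §3.1) make the same computation for noisy one-bit measurements. Recovering a vector from the signs of its Gaussian projections also underlies Rietz's (1974) proof of Grothendieck's inequality. Our contribution is its use for normalization distortion. Cheng et al. (2026, Appendix L) use the regularizer to remove a radius floor from the Lipschitz constant of RMSNorm; Proposition 3.3 does the same for the single-sign complexity.

## 2 SETUP AND TWO CLASSICAL INEQUALITIES

Fix $\nu>0$. In [A], the radius of $h\in\mathbb R^d$ is $\|h\|_\circ=\|h\|_2/\sqrt d$, and the normalizer is $\mathcal N(h)=h/\sqrt{\|h\|_\circ^2+\nu}$. In the coordinates $y=h/\sqrt d$, the radius is the Euclidean norm $\|y\|$ and the normalizer becomes
$$N(y)=\frac{y}{\sqrt{\|y\|^2+\nu}}.$$

A *class* is a nonempty bounded set $\mathcal X\subset(\mathbb R^d)^m$. We write $N\mathcal X$ for the class obtained by normalizing every state. For independent uniform signs $\varepsilon_i$, put
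$$W(\mathcal X)=\mathbb E_\varepsilon\sup_{x\in\mathcal X}\Big\|\sum_{i=1}^m\varepsilon_ix_i\Big\|.$$
The complexity $\mathfrak R_m^{\rm vec}$ of [A] equals $(\sqrt d/m)W$. This factor cancels in ratios, so the distortions of [A] are
$$C^\star_{m,d,\nu}(\rho)=\sup_{\mathcal X}\frac{\sqrt{1+\nu}\,W(N\mathcal X)}{W(\mathcal X)},\qquad C^\star_{m,\nu}(\rho)=\sup_{d\ge2}C^\star_{m,d,\nu}(\rho).\tag{1}$$
The first supremum runs over *admissible* classes, those in which every state satisfies $1\le\|x_i\|\le1+2\rho$.

We use two general facts about random signs. Appendix A recalls their proofs, each a few lines long.

**Moment comparison** (Latała & Oleszkiewicz, 1994). For every seminorm $F$ on $\mathbb R^m$,
$$\mathbb E F(\varepsilon)^2\le2\,\big(\mathbb E F(\varepsilon)\big)^2.\tag{2}$$

**Scalar contraction** (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). If $T\subset\mathbb R^m$ is nonempty and bounded and $\phi:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then
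$$\mathbb E\sup_{t\in T}\sum_i\varepsilon_i\phi(t_i)\le L\,\mathbb E\sup_{t\in T}\sum_i\varepsilon_it_i.\tag{3}$$

## 3 THE SHARP DISTORTION AT EVERY WIDTH

**Theorem 3.1 (Joint radius–width law).** *Let $m\ge1$, $d\ge2$, $\nu>0$ and $\rho\ge0$. Put*
$$K=\min\{\rho\sqrt m,\sqrt d\},\qquad s=\sqrt{(1+2\rho)^2+\nu}.$$
*Then*
$$\max\Big\{1,\frac{K}{9s^2}\Big\}\le C^\star_{m,d,\nu}(\rho)\le\min\bigg\{1+\frac{\sqrt2(1+2\rho)\rho\sqrt m}{s},\ \sqrt{\frac{2(1+\nu)d}{\nu}}\bigg\}.\tag{4}$$

The proof occupies §§3.1–3.3. We first deduce the statements of [A].

**Corollary 3.2 (Sharp scaling laws).** *Fix $\nu,\rho_0>0$, and set $c=1/[9((1+2\rho_0)^2+\nu)]$ and $C=\sqrt{2(1+\nu)/\nu}$. The following hold for $m\ge1$, $d\ge2$ and $0\le\rho\le\rho_0$.*

*(a) (Theorem 3.2 of [A].) We have*
$$\max\{1,c\rho\sqrt m\}\le C^\star_{m,\nu}(\rho)\le1+\sqrt2\,\rho\sqrt m\,\min\Big\{1,\frac{1+2\rho}{\sqrt{1+\nu}}\Big\}.$$
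*Hence $C^\star_{m,\nu}(\rho)=\Theta_{\nu,\rho_0}(1+\rho\sqrt m)$. Along a bounded sequence $\rho_m$, the distortion stays bounded if and only if $\rho_m\sqrt m$ does.*

*(b) (Theorem 3.8 of [A], strengthened.) We have*
$$\max\{1,cK\}\le C^\star_{m,d,\nu}(\rho)\le1+CK.$$

*(c) (Corollary 3.9 of [A].) At fixed $\rho>0$, we have $C^\star_{m,d,\nu}(\rho)=\Theta_{\rho,\nu}(1+\sqrt{\min\{m,d\}})$. At $\rho=0$ the distortion equals one.*

*Proof.* For the lower bound in (a), take $d\ge\max\{2,\rho^2m\}$ in (4). For the upper bound, use $s\ge\max\{1+2\rho,\sqrt{1+\nu}\}$.

Part (b) follows from (4), since $s\ge1+2\rho$ and $C\ge\sqrt2$. It implies the envelope of [A], whose lower term $\min\{\rho\sqrt m,\sqrt{\rho\min\{m,d\}}\}$ is at most $\max\{1,\sqrt{\rho_0}\}K$.

Part (c) follows from (b), because $K/\sqrt{\min\{m,d\}}$ lies between $\min\{1,\rho\}$ and $\max\{1,\rho\}$, and $K=0$ at $\rho=0$. □

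### 3.1 The sample-size bound

On the annulus, $\sqrt{1+\nu}\,N(y)$ is $y$ times a number in $[\sqrt{1+\nu}/s,\,1]$. The triangle inequality in the plane gives $s\le\sqrt{1+\nu}+2\rho$, so this number lies in $[1-2\rho/s,\,1]$. The midpoint $\lambda=1-\rho/s\in(0,1]$ therefore satisfies
$$\big\|\sqrt{1+\nu}\,N(y)-\lambda y\big\|\le\frac{\rho(1+2\rho)}s.$$
Summing over the $m$ states of an admissible class gives
$$\sqrt{1+\nu}\,W(N\mathcal X)\le W(\mathcal X)+\frac{m\rho(1+2\rho)}s.$$
Any one member of the class has $\mathbb E\|\sum_i\varepsilon_ix_i\|^2=\sum_i\|x_i\|^2\ge m$, so $W(\mathcal X)\ge\sqrt{m/2}$ by (2). Division proves the first upper bound in (4). □

### 3.2 The width bound from a Gaussian identity

The second upper bound in (4) is immediate from the next statement.

**Proposition 3.3 (Contraction without a radius floor).** *Every class $\mathcal X\subset(\mathbb R^d)^m$ satisfies*
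$$W(N\mathcal X)\le\sqrt{2d/\nu}\;W(\mathcal X).$$

*Proof.* The function $\phi(t)=\nu^{-1/2}\int_0^te^{-z^2/(2\nu)}\,dz$ is bounded, odd and $\nu^{-1/2}$-Lipschitz. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, independent of the signs. Since $\langle g,y\rangle$ is a centered Gaussian of variance $\|y\|^2$, integration by parts in each coordinate gives
$$\mathbb E_g\big[g\,\phi(\langle g,y\rangle)\big]=y\,\mathbb E_g\phi'(\langle g,y\rangle)=\frac{y}{\sqrt\nu\,\sqrt{1+\|y\|^2/\nu}}=N(y).\tag{5}$$

Define
$$Z_g(\varepsilon)=\sup_{x\in\mathcal X}\Big|\sum_i\varepsilon_i\phi(\langle g,x_i\rangle)\Big|.$$
This is a seminorm in $\varepsilon$, and it is continuous in $g$ because $\mathcal X$ is bounded. For every $x\in\mathcal X$ and unit vector $u$, (5) and Cauchy–Schwarz give
$$\Big\langle u,\sum_i\varepsilon_iN(x_i)\Big\rangle\le\mathbb E_g\big[|\langle u,g\rangle|\,Z_g\big]\le\big(\mathbb E_gZ_g^2\big)^{1/2}.\tag{6}$$
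As $\phi$ is odd, we can drop the absolute value in $Z_g$ by taking the supremum over $\mathcal X\cup(-\mathcal X)$. For fixed $g$, contraction (3) then gives
$$\mathbb E_\varepsilon Z_g\le\nu^{-1/2}\,\mathbb E_\varepsilon\sup_{x\in\mathcal X}\Big|\Big\langle g,\sum_i\varepsilon_ix_i\Big\rangle\Big|\le\nu^{-1/2}\|g\|\,W(\mathcal X).\tag{7}$$
Take the supremum over $u$ and $x$ in (6), and apply Jensen's inequality, (2) and (7) in that order:
$$W(N\mathcal X)^2\le\mathbb E_g\mathbb E_\varepsilon Z_g^2\le2\,\mathbb E_g(\mathbb E_\varepsilon Z_g)^2\le\frac{2d}{\nu}\,W(\mathcal X)^2.\qquad\square$$

### 3.3 One class for every regime

A singleton class of unit vectors has ratio one in (1). It remains to prove the lower bound $K/(9s^2)$ for $\rho>0$.

Put $\tau=\rho(1+\rho)$. Let $e_0,\dots,e_{d-1}$ be an orthonormal basis, and let $v_1,\dots,v_m$ run cyclically through $e_1,\dots,e_{d-1}$. Define $\mathcal X$ by
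$$x_i(t)=\frac{e_0+(1+t_i)v_i}{\sqrt2},\qquad t\in\{0,2\rho\}^m.\tag{8}$$
Each squared radius is $1$ or $1+2\tau\le(1+2\rho)^2$, so the class is admissible.

*Before normalization.* The vectors $x_i(0)$ have norm one, so $\mathbb E\|\sum_i\varepsilon_ix_i(0)\|\le\sqrt m$. Each $e_j$ occurs $n_j\le\lceil m/(d-1)\rceil\le1+2m/d$ times among the $v_i$. By orthogonality, for all $t$ and $\varepsilon$,
$$\Big\|\sum_i\varepsilon_i\big(x_i(t)-x_i(0)\big)\Big\|^2\le2\rho^2\sum_jn_j^2\le2\rho^2m+\frac{4\rho^2m^2}d.$$
Both $\sqrt m$ and $\rho m/\sqrt d$ are at most $\rho m/K$. Hence
$$W(\mathcal X)\le(1+\sqrt2\rho)\sqrt m+\frac{2\rho m}{\sqrt d}\le\frac{3\tau m}K.\tag{9}$$

*After normalization.* The $e_0$ coordinate of $\sqrt{1+\nu}\,N(x_i(t))$ is $1/\sqrt2$ if $t_i=0$. Otherwise it is $a/\sqrt2$, where $a=\sqrt{(1+\nu)/(1+\nu+2\tau)}<1$. Given the signs, choose $t_i=\rho(1-\varepsilon_i)$. Bounding the norm of the signed sum below by its $e_0$ coordinate and taking expectations, we get
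$$\sqrt{1+\nu}\,W(N\mathcal X)\ge\frac{m(1-a)}{2\sqrt2}\ge\frac{m(1-a^2)}{4\sqrt2}\ge\frac{\tau m}{2\sqrt2\,s^2}.\tag{10}$$
Dividing (10) by (9) gives a ratio of at least $K/(6\sqrt2\,s^2)\ge K/(9s^2)$. This completes the proof of Theorem 3.1. □

*Remark 3.4 (Why the gap closes).* The classes of [A] move a state from $e_0$ in an orthogonal direction. For small $\rho$, raising the radius by order $\rho$ in this way takes a displacement of order $\sqrt\rho$. In (8) the displacement makes an angle of $45^\circ$ with the state, so order $\rho$ suffices. The smaller displacement lowers the raw complexity and removes the loss of $\rho^{-1/2}$.

## 4 DISCUSSION AND LIMITATIONS

Theorem 3.1 recovers the three distortion laws of [A] on their full parameter ranges, together with the explicit upper bound [A, (8)]. It also places the transition between the sample-size and width regimes at $m\asymp d/\rho^2$. We do not revisit the architectural certificates or checkpoint audits of [A].

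We have not optimized constants. Our lower constant $c$ can be smaller than the particular choice in [A, (38)], by a factor of at most nine. Our width constant grows as $\nu\to0$. The statements in Corollary 3.2 allow this, since their constants depend on $\nu$. The intermediate estimate [A, Theorem 3.6] instead uses a radius floor and stays bounded in that limit. Our proof does not need that estimate, but Appendix B gives a brief derivation for use at small $\nu$.

**Open problems.** The class (8) is an unrestricted evaluation class. The question in [A] of sharpness for complete parameter norm balls of a decoder is not settled here.

## REFERENCES

Anonymous. Radius level and radius variation in pre-normalized decoders: Sharp normalization distortion and width dependence. Submission to ICLR, 2027. Cited as [A].

Julian J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.

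Daning Cheng, Zeyu Liu, Jun Sun, Fen Xia, Boyang Zhang, Dongping Liu, and Yunquan Zhang. A qualitative test-risk mechanism for scaling behavior in normalized residual networks. arXiv:2605.08297, 2026.

Yuval Filmus. Khintchine–Kahane using Fourier analysis. Manuscript.

Rafał Latała and Krzysztof Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109(1):101–104, 1994.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Andreas Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pp. 3–17, 2016. arXiv:1605.00251.

Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Yaniv Plan and Roman Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 59(1):482–494, 2013. arXiv:1202.1212.

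Ronald E. Rietz. A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 19:271–276, 1974.

Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6):1135–1151, 1981.

## A PROOFS OF THE TWO CLASSICAL INEQUALITIES

Both arguments are known. The first is the Fourier form of the Latała–Oleszkiewicz proof (see Filmus), and the second is that of Meir & Zhang (2003).

### A.1 Proof of (2)

Let $\varepsilon^{(i)}$ be $\varepsilon$ with its $i$th sign flipped, and put $DF(\varepsilon)=\sum_iF(\varepsilon^{(i)})$. Since $\sum_i\varepsilon^{(i)}=(m-2)\varepsilon$, the triangle inequality gives $DF\ge(m-2)F$. The operator $D$ multiplies each Walsh monomial of degree $k$ by $m-2k$. The function $F$ is even, so it has no terms of degree one. By Parseval's identity,
$$(m-2)\,\mathbb EF^2\le\mathbb E[F\,DF]\le m(\mathbb EF)^2+(m-4)\big(\mathbb EF^2-(\mathbb EF)^2\big).$$
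This rearranges to (2). □

### A.2 Proof of (3)

For any bounded $f:T\to\mathbb R$,
$$\begin{aligned}2\,\mathbb E_{\varepsilon_i}\sup_t\,[f(t)+\varepsilon_i\phi(t_i)]&\le\sup_{t,t'}\,[f(t)+f(t')+L|t_i-t_i'|]\\&=2\,\mathbb E_{\varepsilon_i}\sup_t\,[f(t)+L\varepsilon_it_i].\end{aligned}$$
The equality holds because exchanging $t$ and $t'$ removes the absolute value. Apply this for $i=1,\dots,m$ in turn, conditioning on the other signs. □

## B AN OPTIONAL FLOOR-DEPENDENT CONSTANT

Nothing above depends on this appendix. We keep the spherical average of [A], but replace its inverse-radius class and product lemma by the two-coordinate case of Maurer (2016, Theorem 3). That result states that if $S$ is countable and $\psi_i:S\to\mathbb R$, $\Phi_i:S\to\mathbb R^2$ satisfy $\psi_i(z)-\psi_i(z')\le\|\Phi_i(z)-\Phi_i(z')\|$ for all $z,z'$, then
$$\mathbb E\sup_z\sum_i\varepsilon_i\psi_i(z)\le\sqrt2\,\mathbb E\sup_z\sum_{i,k}\varepsilon_{ik}\Phi_i(z)_k,$$
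where the $\varepsilon_{ik}$ are independent signs.

**Proposition B.1 (Theorem 3.6 of [A]).** *Suppose all radii in $\mathcal X$ lie in $[r_0,R]$, where $r_0\ge0$. Put $b=(r_0^2+\nu)^{-1/2}$ and $\kappa_d=\mathbb E|U_1|$, with $U$ uniform on the unit sphere. Then*
$$W(N\mathcal X)\le2\big(b+Rb^2/\kappa_d\big)W(\mathcal X).$$

*Proof.* On $[-R,R]\times[r_0,R]$, the partial derivatives of $(p,r)\mapsto p/\sqrt{r^2+\nu}$ are bounded in absolute value by $b$ and $Rb^2$. Let $S$ be a countable dense set of pairs $(u,x)$ with $\|u\|=1$ and $x\in\mathcal X$. Maurer's inequality applies with $\psi_i=\langle u,N(x_i)\rangle$ and $\Phi_i=\sqrt2\,(b\langle u,x_i\rangle,\,Rb^2\|x_i\|)$. It gives
$$W(N\mathcal X)\le2b\,W(\mathcal X)+2Rb^2\,\mathbb E\sup_x\sum_i\varepsilon_i\|x_i\|.$$
Substitute $\|x_i\|=\kappa_d^{-1}\mathbb E_U|\langle U,x_i\rangle|$, move $\mathbb E_U$ outside the supremum, and apply (3) to the absolute value. The last expectation is then at most $\kappa_d^{-1}W(\mathcal X)$. □

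A diagonal gain that is common to all examples and has entries bounded by $G_0$ in absolute value factors out of the signed sum, so it multiplies the bound by at most $G_0$. Also, $\kappa_d^{-1}=\mathbb E\|g\|/\mathbb E|g_1|\le\sqrt{\pi d/2}$. Taking $r_0=1$ and $R=1+2\rho$ gives
$$C^\star_{m,d,\nu}(\rho)\le2+(1+2\rho)\sqrt{\frac{2\pi d}{1+\nu}},$$
which is [A, (12)].
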